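# The Long-Time Cost of Hierarchical Control for the Wave Equation with a Linearly Moving Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string of length $1+kt$, $0<k<1$, is controlled at its fixed endpoint by two players. The leader acts only during an initial interval $(0,\tau)$. The follower acts until the final time $T$ and minimizes an $L^2$ tracking cost with control price $\sigma>0$. We determine what the leader must pay, as $T\to\infty$, to move the final state. Put $\ell=\log\frac{1+k}{1-k}$. If $\tau\ge 2/(1-k)$, the cost of exact controllability is, up to constant factors, $\frac{T}{\log T}\exp\big(\frac{1}{2\ell}\log^2\frac{T\sinh\ell}{\sigma}\big)$. For every $\tau>0$, the cost of controlling a fixed number of optimally chosen directions is comparable to a power of $T$. The exponents are given by the non-real roots of $\sinh(\ell\nu)=\nu\sinh\ell$, so they do not depend on the follower's price. For $\tau\ge2/(1-k)$ we also find, on the logarithmic scale, the transition between these two regimes.

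## 1 Introduction

In a Stackelberg control problem, every choice of the leader is answered by a follower who has an objective of its own. The usual question is whether the leader can still reach a target. A positive answer does not say how expensive this is.

The expense matters most when the leader stops early. The follower then has a long time to remove whatever the leader has done. For a string of fixed length, the leader's whole effect decays exponentially (Remark 2.2). For a growing string, each round trip of a wave lasts longer than the previous one. The follower has fewer opportunities to absorb a wave, but a greater incentive at each of them. We ask how much of the leader's influence survives in the model of de Jesus [1].

The closest earlier works are the following.

- Lions [2] introduced hierarchical boundary control of waves. Araruna, Fernández-Cara and da Silva [3, 4] obtained exact controllability results in fixed domains.
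- For the string of length $1+kt$, de Jesus [1] proved approximate controllability when both players act on all of $(0,T)$, $T$ is large and $k<1-e^{-1/2}$. The range $0<k<1$ is treated in [5]. More general motions, with a large price $\sigma$, are treated in [6].
- For a single control on a moving interval, sharp control times were found by Sengouga [7] and by Haak and Hoang [8]. The use of logarithmic variables for a linear motion goes back to Balazs [9].
- Exponential loss of memory in autonomous tracking problems is part of turnpike theory [10, 11].

To our knowledge, the growth of the leader's cost with $T$ has not been determined for any moving string. Let $K_n(T)$ be the least control norm with which the leader can produce every unit displacement of the final state in some $n$-dimensional subspace. Let $K_\infty(T)$ be the same quantity for the whole state space. With the notation of the abstract, we prove three results.

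- If $\tau\ge2/(1-k)$, then $K_\infty(T)\asymp\frac{T}{\log T}\exp\big(\frac1{2\ell}\log^2\frac{T\sinh\ell}{\sigma}\big)$.
- For every $\tau>0$ and each fixed $j$, $K_{2j-1}(T)\asymp K_{2j}(T)\asymp T^{\gamma_j+1/2}$. Here $\gamma_1<\gamma_2<\cdots$ are the positive real parts of the non-real roots of $\sinh(\ell\nu)=\nu\sinh\ell$.
- If $\tau\ge2/(1-k)$, then $\log K_n(T)=\frac1{2\ell}\big(\log^2T-\log^2\frac Tn\big)+O(\log T\log\log T)$, uniformly for $1\le n\le T$.

The equation for $\nu$ is one of the equations for Moffatt's corner eddies [12], taken at the imaginary opening angle $i\ell$. We reach it through Kondrat'ev's method of shifting weights [13]. Growth of the form $\exp(c\log^2T)$ is familiar from equations with a rescaled argument [14].

Section 2 defines the costs. Section 3 reduces the equilibrium and its adjoint to equations in one variable. Sections 4, 5 and 6 prove the three results, and Section 7 lists open questions.

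## 2 Problem Formulation

Fix $0<k<1$, $\sigma>0$ and $\tau>0$. For $T>\tau$, let $\Omega_t=(0,1+kt)$ and $\widehat Q=\{(x,t):x\in\Omega_t,\ 0<t<T\}$. The state solves, by transposition,
$$
\begin{cases}
u_{tt}-u_{xx}=0 &\text{in }\widehat Q,\\
u(0,t)=w_1(t)+w_2(t),\quad u(1+kt,t)=0 &\text{for }0<t<T,\\
(u,u_t)(\cdot,0)=(u_0,u_1)\in L^2(\Omega_0)\times H^{-1}(\Omega_0).
\end{cases}\tag{2.1}
$$
The leader is $w_1\in L^2(0,\tau)$ and the follower is $w_2\in L^2(\Sigma_2)$, both extended by zero. We allow both ways of sharing the endpoint that appear in [1, 2]:
$$\Sigma_2=(\tau,T)\quad\text{(disjoint case)},\qquad \Sigma_2=(0,T)\quad\text{(additive case)}.$$
All our results hold in both cases. Given $w_1$ and $u_2\in L^2(\widehat Q)$, the follower takes the unique minimizer of
$$J_2(w_1,w_2)=\frac12\iint_{\widehat Q}(u-u_2)^2\,dx\,dt+\frac\sigma2\int_{\Sigma_2}w_2^2\,dt .$$
As in [1], we call it the Nash equilibrium.

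The final state $(u,u_t)(\cdot,T)$ lies in $X_T=L^2(\Omega_T)\times H^{-1}(\Omega_T)$, where $H^{-1}$ carries the norm dual to $\|\varphi_x\|_{L^2}$. It is an affine function of $w_1$. The linear part
$$S_T:L^2(0,\tau)\to X_T$$
is the displacement caused by the leader. It does not depend on $u_0,u_1,u_2$, so we take these to be zero.

For a subspace $V\subset X_T$, put
$$K(V)=\sup_{Y\in V,\ \|Y\|\le1}\ \inf\{\|w_1\|:S_Tw_1=Y\},$$
and define
$$K_\infty(T)=K(X_T),\qquad K_n(T)=\inf_{\dim V=n}K(V).$$
We consider three problems as $T\to\infty$.

- **Problem 1.** Find the size of $K_\infty(T)$.
- **Problem 2.** Find the size of $K_n(T)$ for fixed $n$.
- **Problem 3.** Describe the passage from one regime to the other as $n$ grows with $T$.

The number $1/K_n(T)$ is the $n$-th max–min singular value of $S_T$, and hence also of $S_T^*$. Thus
$$K_n(T)=\inf_{\dim V=n}\ \sup_{0\ne h\in V}\frac{\|h\|}{\|S_T^*h\|},\qquad K_\infty(T)=\sup_{h\ne0}\frac{\|h\|}{\|S_T^*h\|}.\tag{2.2}$$
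Moreover, if $S_T$ has norm at most $s$ on a subspace of codimension less than $n$, then $K_n(T)\ge1/s$.

**Remark 2.1.** Suppose that, as in [1], the leader only has to reach a ball around each target, say of radius $\rho<1$. This multiplies $K_\infty$ by exactly $1-\rho$. Indeed, the leader can aim at $(1-\rho)Y$. Conversely, a sufficient budget $K$ satisfies $\|h\|\le K\|S_T^*h\|+\rho\|h\|$ for all $h$.

**Remark 2.2.** For $k=0$, even $K_1(T)$ grows at least exponentially. Let $Y(t)$ be the state and $\mathcal E(t)$ the follower's cost on $(t,T)$, for $t\ge\tau$. Optimality and null controllability in time $2$ give $\mathcal E(t)\le C\|Y(t)\|^2$. Observation over one period gives $\|Y(t+2)\|^2\le C(\mathcal E(t)-\mathcal E(t+2))$. Hence $\mathcal E$ decreases geometrically, and $\|Y(T)\|\le Ce^{-cT}\|w_1\|$.

From now on, $T$ is large. Positive constants $c,C$, and those implicit in $\asymp$ and $O$, may depend on $k,\sigma,\tau$, and in Section 5 on $j$. They never depend on $T$. We set
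$$\lambda=\frac{1+k}{1-k}=e^\ell,\quad R=1+kT,\quad A=1+k\tau,\quad \varepsilon=2k\sigma,\quad\kappa=\frac1\varepsilon,\quad b=2\kappa\sinh\ell .$$
The condition $\tau\ge2/(1-k)$ means $A\ge\lambda$. We write $\|f\|_I$ for the norm of $L^2(I)$, and $[f]_I=\min_{c\in\mathbb R}\|f-c\|_I$. The functions of mean zero in $L^2(I)$ form $\dot L^2(I)$.

## 3 Nash Equilibrium

We use $r=1+kt$ as the time variable. A *profile* is a function that vanishes on $(0,1)$ and is square integrable on bounded intervals. A profile $f$ generates the wave
$$u_f(x,t)=f(r-kx)-f\big((r+kx)/\lambda\big).$$
This wave has zero initial data and vanishes at the moving endpoint. Its value at $x=0$ is
$$\Delta f(r):=f(r)-f(r/\lambda).$$
Since $\Delta$ is invertible on $L^2(1,R)$, every solution of (2.1) has this form. This is clear for smooth compactly supported controls, and follows in general by density.

Let $W=(R/\lambda,R)$. We have $\partial_tu_f=-\partial_x[f(r-kx)+f((r+kx)/\lambda)]$. Therefore the final state identifies $L^2(W)/\mathbb R$ with $X_T$, and the parallelogram law gives
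$$\|(u_f,\partial_tu_f)(\cdot,T)\|_{X_T}\asymp[f]_W .\tag{3.1}$$

Now change variables to $\xi=r-kx$ and $\zeta=(r+kx)/\lambda$. After multiplication by $2k^2/\lambda$, the form $\iint u_fu_g\,dx\,dt+\sigma\int\Delta f\,\Delta g\,dt$ becomes
$$a_R(f,g)=\iint_{D_R}\big(f(\xi)-f(\zeta)\big)\big(g(\xi)-g(\zeta)\big)\,d\xi\,d\zeta+\frac\varepsilon\lambda\int_1^R\Delta f\,\Delta g\,dr,$$
where $D_R=\{0<\zeta<\xi<\lambda\zeta,\ \xi+\lambda\zeta<2R\}$. This is an equivalent scalar product on $L^2(1,R)$. By Fubini's theorem,
$$a_R(f,g)=\int_1^{R/\lambda}g\,\mathcal Lf\,dr+\int_Wg\,H_Rf\,dr,\tag{3.2}$$
with
$$\mathcal Lf(r)=\int_{r/\lambda}^{\lambda r}\big(f(r)-f(\rho)\big)d\rho+\varepsilon\big(\lambda^{-1}\Delta f(r)-\Delta f(\lambda r)\big),$$
$$H_Rf(r)=\int_{r/\lambda}^{\theta(r)}\big(f(r)-f(\rho)\big)d\rho+\frac\varepsilon\lambda\Delta f(r).$$
Here $\theta(r)=2R-\lambda r$ for $r\le(1-k)R$, and $\theta(r)=(2R-r)/\lambda$ otherwise. The map $\theta$ is a bijection of $W$, and the length $m(r)=\theta(r)-r/\lambda$ satisfies
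$$2(R-r)/\lambda\le m(r)\le2(R-r).\tag{3.3}$$
For the profile $\mathbf 1=1_{(1,\infty)}$, a direct computation gives
$$a_R(f,\mathbf 1)=\frac1\lambda\int_1^\lambda(\varepsilon+\lambda-r)f(r)\,dr.\tag{3.4}$$

The follower's Euler equation has the form
$$a_R(f,\chi)=\int_1^Aq\,\Delta\chi\,dr\qquad\text{for all }\chi\in L^2(1,R),\tag{3.5}$$
for some $q\in L^2(1,A)$. In the additive case, $q=\varepsilon w_1/\lambda$. In the disjoint case, the Euler equation says that $a_R(f,\chi)=0$ whenever $\Delta\chi=0$ on $(1,A)$, and this defines $q$. The map $w_1\mapsto q$ is then symmetric, and
$$\int_1^Aqw_1\,dr=\min\{a_R(\chi,\chi):\Delta\chi=w_1\text{ on }(1,A)\}\asymp\|w_1\|^2.$$
The lower bound comes from the last term of $a_R$. For the upper bound, take the admissible $\chi$ that vanishes on $(A,R)$. In both cases, $w_1\mapsto q$ and its inverse are bounded uniformly in $T$.

In view of (3.1), we may therefore replace $S_T$ by the operator
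$$G_R:L^2(1,A)\to L^2(W)/\mathbb R,\qquad q\mapsto f|_W,$$
defined by (3.5).

To compute its adjoint, take $h\in\dot L^2(W)$ and solve $a_R(g,\chi)=\int_Wh\chi$ for all $\chi$. Then $G_R^*h=\Delta g|_{(1,A)}$. By (3.2), $\mathcal Lg=0$ on $(1,R/\lambda)$, $H_Rg=h$ and $a_R(g,\mathbf 1)=0$.

Put $F(r)=\int_0^rg$, and let $\eta$ be the restriction of $F'+\kappa F$ to $(1,\lambda)$. By (3.4), the condition $a_R(g,\mathbf 1)=0$ says that $\eta$ has mean zero. The equation $\mathcal Lg=0$ reads
$$(F'+\kappa F)(\lambda r)=(br+1+\lambda^{-1})\,g(r)-\lambda^{-1}g(r/\lambda)+\kappa F(r/\lambda),\qquad r>1.\tag{3.6}$$

Conversely, given $\eta\in\dot L^2(1,\lambda)$, we can solve (3.6) successively on the intervals $(\lambda^j,\lambda^{j+1})$. This gives a unique profile $g=F'$ on $(0,\infty)$, which depends continuously on $\eta$ on bounded intervals. We call it the *adjoint profile* with datum $\eta$. It does not depend on $R$, and (3.2) gives $a_R(g,\chi)=\int_W\chi H_Rg$ for all $\chi$. Together with (2.2), this proves the following theorem.

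**Theorem 3.1.** *The map $\eta\mapsto H_Rg$ is a bijection from $\dot L^2(1,\lambda)$ onto $\dot L^2(W)$. Uniformly in $n$ and $T$,*
$$K_n(T)\asymp\inf_{\dim V=n}\ \sup_{0\ne\eta\in V}\frac{\|H_Rg\|_W}{\|\Delta g\|_{(1,A)}},\qquad K_\infty(T)\asymp\sup_{\eta\ne0}\frac{\|H_Rg\|_W}{\|\Delta g\|_{(1,A)}},$$
*where $V$ ranges over subspaces of $\dot L^2(1,\lambda)$. If $A\ge\lambda$, then $\|\Delta g\|_{(1,A)}\asymp\|\eta\|$.*

If $A<\lambda$, a datum supported in $(A,\lambda)$ shows that $K_\infty(T)=\infty$. We need two further facts.

**Lemma 3.2.** *Let $J=(R/\lambda^3,(1-k)R)$. Every profile $f$ satisfies*
$$R\,[f]_J^2\le Ca_R(f,f),\qquad\|H_Rf\|_W\le CR\,\|f\|_{(R/\lambda^2,R)}.$$
*Every adjoint profile satisfies $\|\Delta g\|_{(1,R)}\le C\|H_Rg\|_W$.*

*Proof.* If $I=(\rho,\lambda\rho)\subset J$, the triangle $\{\zeta<\xi\}\cap I^2$ lies in $D_R$. Its contribution to $a_R(f,f)$ is $|I|\,[f]_I^2$. Cover $J$ by a bounded number of such intervals, with consecutive overlaps of length at least $cR$. Comparing the mean values of $f$ through the overlaps gives the first inequality. The second follows from the Cauchy–Schwarz inequality.

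Finally, $[g]_W\le\|\Delta g\|_W+\sqrt\lambda\,[g]_J\le Ca_R(g,g)^{1/2}$. For an adjoint profile we also have $a_R(g,g)\le[g]_W\|H_Rg\|_W$. Hence $a_R(g,g)^{1/2}\le C\|H_Rg\|_W$, which gives the last claim. ∎

**Lemma 3.3.** *For $s\in[1,\lambda]$, define $\beta_{-1}=0$, $\beta_0=1$ and*
$$\beta_{j+1}=(1+b\lambda^js)\beta_j+\lambda^{-1}(\beta_j-\beta_{j-1}).$$
*Then $\beta_{j+1}\ge(1+b\lambda^js)\beta_j$. There are polynomials $\pi_{ij}$, independent of $\eta$, such that every adjoint profile satisfies*
$$g(\lambda^js)=\beta_j(s)\eta(s)+\sum_{i=0}^j\pi_{ij}(s)F(\lambda^is).$$

*Proof.* Both claims follow by induction. For the second, use $g=\eta-\kappa F$ on $(1,\lambda)$ and (3.6). ∎

## 4 On the Cost of Exact Controllability

The growth of adjoint profiles is governed by the function
$$\Psi(r)=\exp\Big(\frac{\log^2(br)}{2\ell}\Big),\qquad\text{which satisfies}\qquad\Psi(\lambda r)=\sqrt\lambda\,br\,\Psi(r).\tag{4.1}$$
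The following theorem solves Problem 1.

**Theorem 4.1.** *Let $0<k<1$, $\sigma>0$ and $\tau\ge2/(1-k)$. As $T\to\infty$,*
$$K_\infty(T)\asymp\frac T{\log T}\exp\Big(\frac1{2\ell}\log^2\frac{T\sinh\ell}\sigma\Big).$$

*Proof.* Since $bR=(T+1/k)\sinh\ell/\sigma$, the right-hand side is comparable to $\Lambda:=R\,\Psi(R)/\log R$. On $W$ we have $\Psi'/\Psi\asymp(\log R)/R$. By (3.3),
$$m\Psi\le C\Lambda\ \text{ on }W,\qquad m\Psi\ge c\Lambda\ \text{ on }W':=\Big(R-\frac{2R}{\log R},\,R-\frac R{\log R}\Big).\tag{4.2}$$
By Theorem 3.1, we must estimate the norm of the map $\eta\mapsto H_Rg$, where
$$H_Rg(r)=m(r)g(r)+\frac\varepsilon\lambda\Delta g(r)-F(\theta(r))+F(r/\lambda).\tag{4.3}$$

*Lower bound.* Fix $R$. Choose $j$ and an interval $U\subset(1,\lambda)$ with $\lambda^jU\subset W'$. Let $\eta$ run through an orthonormal sequence in $\dot L^2(U)$. The map $\eta\mapsto F$ is compact into $L^2$ of any bounded interval, so $F\to0$ there. By Lemma 3.3,
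$$H_Rg(\lambda^js)=\Big(m(\lambda^js)\beta_j(s)+\frac\varepsilon\lambda(\beta_j-\beta_{j-1})(s)\Big)\eta(s)+o(1)\quad\text{in }L^2(U).$$
The same lemma and (4.1) give $\beta_j\ge\beta_{j-1}$ and $\lambda^{j/2}\beta_j(s)\ge\Psi(\lambda^js)/\Psi(s)$. Hence (4.2) yields $\liminf\|H_Rg\|_W\ge c\Lambda$.

*Upper bound.* Let $\|\eta\|=1$ and $v=(g^2+\kappa^2F^2)^{1/2}$. For $d=1,2$, put
$$\omega_d(r)=\frac{r^d}{\Psi(r)},\qquad E_d(\rho)=\|\omega_dv\|_{(1,\rho)}.$$
Take $r_0\ge\lambda$ so large that both weights decrease on $[r_0/\lambda,\infty)$. We have $(F'+\kappa F)^2=v^2+\kappa(F^2)'$. An integration by parts therefore gives, for $\rho\ge r_0$,
$$\int_{\lambda r_0}^{\lambda\rho}\omega_d^2v^2\,dr\le\int_{\lambda r_0}^{\lambda\rho}\omega_d^2(F'+\kappa F)^2\,dr+\kappa\,(\omega_dF)^2(\lambda r_0).$$
Insert (3.6), and use $\sqrt\lambda\,\omega_d(\lambda r)=\lambda^d\omega_d(r)/(br)$ and $\omega_d(r)\le\omega_d(r/\lambda)$. We obtain
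$$E_d(\lambda\rho)\le\lambda^dE_d(\rho)+C_1\|r^{-1}\omega_dv\|_{(r_0/\lambda,\rho)}+C(r_0),\tag{4.4}$$
where $C_1$ does not depend on $r_0$.

For $d=1$, the middle term is at most $C_1\lambda r_0^{-1}E_1(\rho)$. Fix $r_0$ so that $\lambda+C_1\lambda/r_0\le\lambda^{3/2}$. Iteration gives $E_1(\rho)\le C\rho^{3/2}$.

For $d=2$, the middle term is at most $C_1E_1(\rho)$. Thus
$$(\lambda\rho)^{-2}E_2(\lambda\rho)\le\rho^{-2}E_2(\rho)+C\rho^{-1/2}.$$
The errors are summable along a geometric sequence, so $E_2(\rho)\le C\rho^2$. In particular,
$$\|v/\Psi\|_{(R/\lambda^2,R)}\le C.$$
By (4.2), the first term of (4.3) has norm at most $C\Lambda$. The other terms have norm at most $C\Psi(R)\le C\Lambda$. ∎

## 5 On the Cost of Finitely Many Directions

The expensive targets in Section 4 come from rapid oscillations. To find the cheap ones, put $y=\log r$ and $\phi(y)=e^yf(e^y)$. Then
$$\mathcal Lf(e^y)=P\phi(y)+e^{-y}B\phi(y),\tag{5.1}$$
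where
$$P\phi(y)=2\sinh\ell\;\phi(y)-\int_{y-\ell}^{y+\ell}\phi,\qquad B\phi(y)=\varepsilon\big[(1+\lambda^{-1})\phi(y)-\phi(y-\ell)-\lambda^{-1}\phi(y+\ell)\big].$$
The price $\sigma$ occurs only in the term with a decaying coefficient. The main term satisfies $Pe^{\nu y}=p(\nu)e^{\nu y}$, with
$$p(\nu)=2\sinh\ell-\frac{2\sinh(\ell\nu)}\nu .$$

**Lemma 5.1.** *The zeros of $p$ are simple. They are $\pm1$ and the non-real numbers $\pm\nu_j,\pm\bar\nu_j$, $j\ge1$. The real parts $\gamma_j=\operatorname{Re}\nu_j$ satisfy*
$$1<\gamma_1<\gamma_2<\cdots,\qquad\gamma_j=\frac1\ell\log\frac{4\pi j\sinh\ell}\ell+o(1).$$

*Proof.* Put $c_0=\sinh\ell/\ell>1$ and $z=\ell\nu$. We seek the nonzero roots of $\sinh z=c_0z$. The real ones are $\pm\ell$, and none is purely imaginary.

By symmetry, consider $z=\mu+i\omega$ with $\mu,\omega>0$. The equation becomes
$$\sinh\mu\cos\omega=c_0\mu,\qquad\cosh\mu\sin\omega=c_0\omega .$$
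It forces $\mu>\ell$ and $\omega=2\pi j+\vartheta(\mu)$, where $j\ge0$ and $\vartheta(\mu)=\arccos(c_0\mu/\sinh\mu)$. What remains is
$$\Gamma(\mu):=c_0^{-1}\cosh\mu\sin\vartheta-\vartheta=2\pi j.$$
We have $\Gamma(\ell)=0$, $\Gamma(\mu)\sim e^\mu/(2c_0)$ at infinity, and
$$\Gamma'=c_0^{-1}\sinh\mu\sin\vartheta+\vartheta'\,(\mu\coth\mu-1)>0.$$
So there is no root for $j=0$ and exactly one for each $j\ge1$, with the stated order and asymptotics.

A multiple root would satisfy $\cosh z=c_0$, hence $z^2=1-c_0^{-2}>0$. It would then be $\pm\ell$, but $\cosh\ell>c_0$. ∎

Let $L^2_\gamma=e^{\gamma y}L^2(\mathbb R)$, with norm $\|\cdot\|_\gamma$. Call $\gamma$ *regular* if $p$ has no zero with real part $\gamma$. The next lemma is the elementary case of the method of [13].

**Lemma 5.2.** *If $\gamma$ is regular, then $P$ is invertible on $L^2_\gamma$. Suppose that $\gamma'<\gamma$ are regular, $\phi\in L^2_\gamma$ and $P\phi\in L^2_{\gamma'}$. Then*
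$$\phi=\sum_{p(\nu)=0,\ \gamma'<\operatorname{Re}\nu<\gamma}d_\nu e^{\nu y}+\tilde\phi,\qquad\sum|d_\nu|+\|\tilde\phi\|_{\gamma'}\le C\big(\|\phi\|_\gamma+\|P\phi\|_{\gamma'}\big),$$
*and the coefficients $d_\nu$ depend linearly on $\phi$.*

*Proof.* The two-sided Laplace transform turns $P$ into multiplication by $p$. On vertical strips, $p(\nu)=2\sinh\ell+O(1/|\nu|)$. Invertibility follows from Plancherel's theorem.

If $P\phi\in C_c^\infty$, move the line of inversion from $\gamma$ to $\gamma'$. The residues give $d_\nu=p'(\nu)^{-1}\int e^{-\nu y}P\phi\,dy$, which is continuous for $P\phi\in L^2_\gamma\cap L^2_{\gamma'}$. The general case follows by density. ∎

We also need the problem with infinite horizon. Let $\mathcal H$ be the Hilbert space of profiles $f$ for which some constant $f_\infty$ satisfies
$$\|f\|_{\mathcal H}^2:=\int_0^\infty r\,|f-f_\infty|^2\,dr<\infty.$$
Since $f=0$ on $(0,1)$, this norm controls $f_\infty$. With $\phi=e^y(f(e^y)-f_\infty)$, the double integral in $a_\infty(f,f)$ equals $\int\phi P\phi\,dy$. On the imaginary axis, $p$ is bounded and $p\ge2(\sinh\ell-\ell)>0$. Hence $a_\infty$ is an equivalent scalar product on $\mathcal H$.

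If a profile $\chi$ is eventually constant, then $a_\infty(f,\chi)$ makes sense for every profile $f$, and
$$a_\infty(f,\chi)=\chi_\infty\,a_\infty(f,\mathbf 1)+\int_1^\infty(\chi-\chi_\infty)\,\mathcal Lf\,dr.\tag{5.2}$$
We can now solve Problem 2.

**Theorem 5.3.** *Let $0<k<1$, $\sigma>0$ and $\tau>0$. For each fixed $j\ge1$, as $T\to\infty$,*
$$K_{2j-1}(T)\asymp K_{2j}(T)\asymp T^{\gamma_j+1/2}.$$

*Proof.* Since $K_{2j-1}\le K_{2j}$, it suffices to bound $K_{2j}$ from above (Steps 1 and 2) and $K_{2j-1}$ from below (Steps 3 and 4).

*Step 1: adjoint profiles of polynomial growth.* Fix $i\le j$ and a regular $\gamma$ with $\max(1,\gamma_i-1)<\gamma<\gamma_i$. The operator $B$ is bounded on $L^2_\gamma$. For large $y_0\ge\ell$, a Neumann series therefore gives $\psi\in L^2_\gamma$ such that
$$\big(P+1_{y>y_0}e^{-y}B\big)\psi=-1_{y>y_0}e^{-y}Be^{\nu_iy}.$$
Define a complex profile $\hat g$ by $e^y\hat g(e^y)=e^{\nu_iy}+\psi(y)$ for $y>0$. By (5.1), $\mathcal L\hat g=0$ for $r>e^{y_0}$.

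The right-hand side of (5.2), with $f=\hat g$, is thus a bounded functional of $\chi\in\mathcal H$. Subtract from $\hat g$ its representative with respect to $a_\infty$. The resulting profile $g^{(i)}$ satisfies $\mathcal Lg^{(i)}=0$ on $(1,\infty)$ and $a_\infty(g^{(i)},\mathbf 1)=0$. Its real and imaginary parts are adjoint profiles. Since $\gamma>1$,
$$\big(e^yg^{(i)}(e^y)-e^{\nu_iy}\big)1_{y>0}\in L^2_\gamma .$$

The leading terms show that these real and imaginary parts, for $i\le j$, span a space $V$ of dimension $2j$. Fix a norm $|\cdot|$ on $V$. For $g\in V$ and $\rho\ge1$,
$$\|g\|_{(\rho,\lambda\rho)}\le C\rho^{\gamma_j-1/2}|g|.\tag{5.3}$$
Lemma 3.2 then gives $\|H_Rg\|_W\le CR^{\gamma_j+1/2}|g|$.

*Step 2: the leader sees every element of $V$.* We claim that each $g\in V$ is analytic on $(1,\lambda)$. For $i\ge0$ and $1<s<\lambda$, put
$$g_i(s)=g(\lambda^is),\qquad z_i(s)=\kappa\lambda^{-i}\big(F(\lambda^{i+1}s)-F(\lambda^{i-1}s)\big),$$
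and let $g_{-1}=0$. Equation (3.6) gives
$$bs\,g_i+\lambda^{-i}\big[(1+\lambda^{-1})g_i-\lambda^{-1}g_{i-1}-g_{i+1}\big]=z_i,\qquad z_i'=\kappa(\lambda g_{i+1}-\lambda^{-1}g_{i-1}).$$
Let $Z$ be the space of sequences with $\sum\lambda^{-2i\gamma_j}|x_i|^2<\infty$. By (5.3), $\mathbf g=(g_i)$ belongs to $L^2(1,\lambda;Z)$. The equations have the form
$$(bs+\mathsf C)\mathbf g=\mathbf z,\qquad\mathbf z'=\mathsf D\mathbf g,$$
with $\mathsf C$ compact and $\mathsf D$ bounded on $Z$.

An element of $\ker(bs+\mathsf C)$ is a multiple of $(\beta_i(s))_i$. By Lemma 3.3, this sequence grows too fast to belong to $Z$. So $bs+\mathsf C$ is invertible for $s\in[1,\lambda]$. The linear equation $\mathbf z'=\mathsf D(bs+\mathsf C)^{-1}\mathbf z$ has bounded analytic coefficients, which proves the claim.

If $g\in V$ and $\Delta g=0$ on $(1,A)$, analyticity gives $g=0$ on $(1,\lambda)$. Then $\eta=0$ and $g=0$. Hence $\|\Delta g\|_{(1,A)}$ is a norm on $V$. Theorem 3.1 and Step 1 yield $K_{2j}(T)\le CR^{\gamma_j+1/2}$.

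*Step 3: decay with infinite horizon.* For $q\in L^2(1,A)$, let $f\in\mathcal H$ solve $a_\infty(f,\chi)=\int_1^Aq\,\Delta\chi$ for all $\chi\in\mathcal H$. Put
$$\phi(y)=e^y\big(f(e^y)-f_\infty\big)1_{y>0}.$$
Then $\|\phi\|_0\le C\|q\|$. Since $\mathcal Lf=0$ for $r>A$, the function $(P+e^{-y}B)\phi$ is supported in a fixed bounded interval, and its norm is at most $C\|q\|$. Consequently,
$$\|\phi\|_\gamma\le C\|q\|\quad\Longrightarrow\quad\|P\phi\|_{\gamma'}\le C\|q\|\quad\text{for }\gamma-1\le\gamma'\le\gamma .$$
Starting from $\gamma=0$, apply Lemma 5.2 repeatedly. Take steps of length at most $1$, each crossing at most one vertical line that contains zeros. We can continue as long as the coefficients $d_\nu$ vanish.

The coefficient $d_{-1}$ always vanishes. Indeed, after crossing $-1$ we have
$$f=f_\infty+d_{-1}r^{-2}+\tilde f\quad\text{for }r>1,\qquad\int_{\rho/\lambda}^{\lambda\rho}|\tilde f|\,dr=o(1/\rho).$$
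Test the equation with $\chi=1_{(\rho,\infty)}$, where $\rho>A$:
$$0=\iint_{\zeta<\rho<\xi<\lambda\zeta}\big(f(\xi)-f(\zeta)\big)d\xi\,d\zeta+\frac\varepsilon\lambda\int_\rho^{\lambda\rho}\Delta f\,dr.$$
As $\rho\to\infty$, the right-hand side tends to $d_{-1}\iint_{\zeta<1<\xi<\lambda\zeta}(\xi^{-2}-\zeta^{-2})\,d\xi\,d\zeta$. This integral is negative, so $d_{-1}=0$.

On each line $\operatorname{Re}\nu=-\gamma_i$, the two coefficients are conjugate. For each $i<j$, we make them vanish by imposing two real linear conditions on $q$. We stop after crossing $-\gamma_j$. On a subspace of codimension at most $2j-2$, we obtain
$$\|f-f_\infty\|_{(\rho,\lambda\rho)}\le C\rho^{-\gamma_j-1/2}\|q\|,\qquad\rho\ge1.\tag{5.4}$$

*Step 4: return to the finite horizon.* Take $q$ in this subspace, and let $f^R$ solve (3.5). Let $f^\flat$ equal $f$ on $(0,R/\lambda^2)$ and $f_\infty$ afterwards. For large $R$, we have $\mathcal Lf^R=\mathcal Lf$ on $(1,R/\lambda)$ and $H_Rf^R=H_Rf^\flat=0$. By (3.2),
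$$a_R(f^R-f^\flat,\chi)=\int_{R/\lambda^3}^{R/\lambda}\chi\,\mathcal L(f-f^\flat)\,dr.$$
This vanishes for $\chi=\mathbf 1$, because (3.4) gives $a_R(f^\flat,\mathbf 1)=a_\infty(f,\mathbf 1)=\int_1^A q\,\Delta\mathbf 1$. By (5.4), its modulus is therefore at most $CR\cdot R^{-\gamma_j-1/2}\|q\|\,[\chi]_J$.

Take $\chi=f^R-f^\flat$ and apply Lemma 3.2. Estimating $[f^\flat]_J$ by (5.4), we get
$$[f^R]_J\le CR^{-\gamma_j-1/2}\|q\|.$$

It remains to treat $(1-k)R<r<R$. There the equation $H_Rf^R=0$ says that $f^R(r)$ is a convex combination of two numbers. One is $f^R(r/\lambda)$. The other is the mean of $f^R$ over the interval with centre $R/\lambda$ and radius $(R-r)/\lambda$. Both involve only values in $J$.

Subtract from $f^R$ its mean over $J$, and apply Hardy's inequality on each side of $R/\lambda$. This gives $[f^R]_W\le C[f^R]_J$. Hence $\|G_Rq\|\le CR^{-\gamma_j-1/2}\|q\|$ on a subspace of codimension at most $2j-2$. It follows that $K_{2j-1}(T)\ge cR^{\gamma_j+1/2}$. ∎

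## 6 On the Transition Between the Two Regimes

The constants in Theorem 5.3 depend on $j$. Problem 3 therefore needs a separate argument, in which all constants are independent of $n$.

**Theorem 6.1.** *Let $0<k<1$, $\sigma>0$ and $\tau\ge2/(1-k)$. As $T\to\infty$, uniformly for $1\le n\le T$,*
$$\log K_n(T)=\frac{\log^2T-\log^2(T/n)}{2\ell}+O(\log T\log\log T).$$

*Proof.* Define $N$ by $\lambda^N\le R<\lambda^{N+1}$, and put
$$\Theta(M)=\prod_{j=0}^{N-1}\min(M,\lambda^j).$$
Comparison with an integral gives
$$\log\Theta(n)=\frac1\ell\int_0^{\log T}\min(\log n,y)\,dy+O(\log T),$$
and the first term on the right is the main term of the theorem. So it suffices to prove
$$N^{-CN}\Theta(n)\le K_n(T)\le N^{CN}\Theta(n).$$
We use Theorem 3.1 and the inequality $\Theta(tM)\le t^N\Theta(M)$ for $t\ge1$.

*Lower bound.* Let $M=\lfloor(n-1)/N\rfloor$, and let $M_0$ be a constant chosen below. If $M<M_0$, then $\Theta(n)\le(CN)^N$, while $K_n\ge K_1\ge c$. So assume $M\ge M_0$.

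For $0\le j<N$, divide $I_j=(\lambda^j,\lambda^{j+1})$ into $M$ equal parts. Require $F$ to vanish at the right endpoint of each part. These are $MN<n$ linear conditions, so every $n$-dimensional space contains a datum $\eta$ of norm one that satisfies them.

Put $x_j=\|g\|_{I_j}$. Poincaré's inequality gives $\|F\|_{I_j}\le C\lambda^jx_j/M$. By (3.6), $\lambda^jx_j\le C(1+\lambda^j/M)(x_{j+1}+x_{j-1})$. Hence
$$x_{j+1}+x_{j-1}\ge c_1\min(M,\lambda^j)\,x_j,\qquad1\le j\le N-2.\tag{6.1}$$

Fix $j_0\ge1$ with $c_1\lambda^{j_0}\ge2$. For $j\le j_0$, Lemma 3.3 gives $x_j=\lambda^{j/2}\|\beta_j\eta\|+O(1/M)$. We can therefore choose $M_0\ge2/c_1$ so that $x_{j_0}\ge\max(1,x_{j_0-1})$. Induction in (6.1) now gives
$$x_{j+1}\ge\tfrac12c_1\min(M,\lambda^j)\,x_j\ge x_j,\qquad j_0\le j\le N-2.$$
Thus $x_{N-1}\ge c^N\Theta(M)$.

On the other hand, $g(r)=\sum_{j\ge0}\Delta g(r/\lambda^j)$. By Lemma 3.2,
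$$x_{N-1}\le C\sqrt R\,\|\Delta g\|_{(1,R)}\le C^N\|H_Rg\|_W.$$
Since $n\le2NM$, the lower bound follows.

*Upper bound.* Now let $M=n+N$ and $\vartheta=\pi(s-1)/(\lambda-1)$. Let $V$ consist of the functions of mean zero on $(1,\lambda)$ of the form
$$\eta(s)=\sin^N\!\vartheta\;Q(\cos\vartheta),\qquad Q\text{ a polynomial of degree at most }n.$$
Then $\dim V=n$. Extended by zero, each $\eta\in V$ belongs to $H^N(\mathbb R)$. Normalize $\|\eta\|=1$. Since $\eta$ is an even or odd trigonometric polynomial of degree at most $M$ in $\vartheta$, Parseval's identity gives $\|\eta^{(i)}\|\le C^NM^i$ for $i\le N$.

Write $D=d/ds$. Let $\mathsf R_j=(D+\kappa\lambda^j)^{-1}$ be convolution with $e^{-\kappa\lambda^js}1_{s>0}$. Define $\Phi_{-1}=0$, $\Phi_0=\mathsf R_0\eta$ and
$$\Phi_{j+1}=\mathsf R_{j+1}(DU_j+Z_j),$$
where
$$U_j=(b\lambda^js+1+\lambda^{-1})\Phi_j-\lambda^{-1}\Phi_{j-1},\qquad Z_j=\kappa\lambda^{j-1}\Phi_{j-1}-b\lambda^j\Phi_j .$$
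All these functions vanish for $s\le1$. Substitution shows that the locally finite sum $\sum_j\lambda^j\Phi_j(r/\lambda^j)$ solves (3.6) with datum $\eta$. It therefore equals $F$, and
$$g(r)=\sum_{j=0}^N\Phi_j'(r/\lambda^j),\qquad r<R.\tag{6.2}$$

For $0\le j\le N$, put
$$\delta_j=\frac\kappa2\Big(1-\frac jN\Big),\qquad\mu_j=\max_{0\le i\le N+1-j}M^{-i}\|e^{\delta_js}\Phi_j^{(i)}\|_{\mathbb R},$$
and let $\mu_{-1}=0$. In the norm $\|e^{\delta s}\cdot\|_{\mathbb R}$ with $0\le\delta\le\kappa/2$, Young's inequality gives
$$\|\mathsf R_j\|\le C\lambda^{-j},\qquad\|D\mathsf R_j\|\le C.$$
In particular, $\mu_0\le C^N$.

We have $se^{-\kappa s/(2N)}\le CN$ for $s\ge1$, and $N\le M$. For $j<N$ and $i\le N+1-j$, the Leibniz rule therefore gives
$$\|e^{\delta_{j+1}s}U_j^{(i)}\|_{\mathbb R}+\|e^{\delta_{j+1}s}Z_j^{(i)}\|_{\mathbb R}\le CN\lambda^jM^i(\mu_j+\mu_{j-1}).$$
In $\mathsf R_{j+1}DU_j$, we may let $D$ act on $\mathsf R_{j+1}$ or on $U_j$. The first choice leaves the factor $\lambda^j$, and the second replaces it by $M$. Hence
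$$\mu_{j+1}\le CN\min(M,\lambda^j)\,(\mu_j+\mu_{j-1}).$$
It follows that $\mu_j\le(CN)^N\Theta(M)$ for $j\le N$.

Both $M$ and $R$ are at most $C^N$. Thus (6.2) and Lemma 3.2 give $\|H_Rg\|_W\le(CN)^N\Theta(M)$. Since $M\le(N+1)n$, the upper bound follows. ∎

## 7 Conclusions

For a linearly growing string, a tracking follower cannot erase an early leader at an exponential rate. Any fixed number of well chosen directions remains controllable at polynomial cost. The exponents depend only on the speed of the endpoint. For $k=1/2$, for example, $\gamma_1\approx2.70$, so the cheapest direction costs about $T^{3.20}$ at every price $\sigma$.

When $\tau\ge2/(1-k)$, all directions are controllable. For $0<\alpha\le1$, the logarithm of the cost of $\lfloor T^\alpha\rfloor$ directions is then asymptotic to $(2\alpha-\alpha^2)\log^2T/(2\ell)$. The price does affect the cost of the whole state space: replacing $\sigma$ by $\sigma/\lambda$ multiplies $K_\infty(T)$ by a factor comparable to $T$.

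We leave three questions open.

- Theorems 4.1 and 5.3 determine the costs up to constant factors. We have not decided whether the ratios converge or oscillate with $\log T$.
- Our constants are not uniform as $k\to0$, so they do not describe the passage to the exponential regime of Remark 2.2.
- The proofs use the dilation structure of the linear motion. The costs for a string of length $(1+t)^\alpha$, $0<\alpha<1$, remain to be determined.
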